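\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rem}{rem}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
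\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{The structure of non-uniqueness in sampled Gabor phase retrieval: On sufficiently dense lattices, every ambiguity is a limit of conjugations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
No lattice allows all signals in $L^2(\bbR)$ to be recovered from the sampled magnitude of their Gabor transform. A basic way to produce an ambiguity is to conjugate the coefficients of a finite exponential sum in the Bargmann transform. We show that this mechanism generates all ambiguities on every lattice whose density exceeds an absolute constant. Two non-zero signals have the same sampled magnitudes if and only if their Bargmann transforms are locally uniform limits of such elementary pairs, with error $\rme^{-cn^2}$ at degree $n$ and with $c>0$ independent of the lattice. The quotient of the two transforms is then an infinite product of conjugation factors. The main step is an inverse theorem which uses only finitely many noisy samples and in which the exponent $n^2$ is optimal. If the Bargmann transforms have sufficiently small quadratic type, then approximation by elementary pairs holds in $L^2(\bbR)$, on every lattice. The limit cannot be omitted: every lattice has an ambiguity which does not come from any single exponential series whose coefficients have sufficiently fast Gaussian decay.
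\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, Gabor transform, lattice sampling, inverse theorem
\end{IEEEkeywords}

\section{Introduction}

Detectors in crystallography, microscopy and astronomy record intensities, and the phase of the underlying field has to be computed afterwards \cite{shechtman}. In ptychography and in audio processing, the intensities are those of a short-time Fourier transform. For the Gaussian window, this is the \emph{Gabor transform}
\begin{equation*}
    \calG f(x,\omega) := 2^{1/4}\int_\bbR f(t)\rme^{-\pi(t-x)^2}\rme^{-2\pi\rmi t\omega}\,\rmd t
\end{equation*}
of a signal $f\in L^2(\bbR)$. The function $\abs{\calG f}$ determines $f$ up to a constant unimodular factor. Its samples on a lattice\footnote{All lattices in this paper have rank two. The \emph{density} $D$ of a lattice is the reciprocal of the area of a fundamental domain.} $\Lambda\subset\bbR^2$ do not, however dense the lattice is. Our aim is to describe all the ambiguities that sampling creates.

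\subsection{Prior arts: Ambiguities in sampled Gabor phase retrieval}

It is convenient to study pairs of signals.

\begin{definition}[Ambiguous pairs]
    Two non-zero signals $f,g\in L^2(\bbR)$ form an \emph{ambiguous pair} on $\Lambda$ if $\abs{\calG f}=\abs{\calG g}$ on $\Lambda$.
\end{definition}

A signal is a counterexample to uniqueness in the sense of \cite{abw} precisely when it belongs to an ambiguous pair whose members are not unimodular multiples of each other.

Such pairs exist on every lattice by a result of Alaifari and Wellershoff \cite{aw}. Grohs and Liehr \cite{gl1,gl2} obtained them for all windows by conjugating the coefficients of a series of shifted windows. Alaifari, Bartolucci and Wellershoff \cite{abw} showed that the counterexamples are dense in $L^2(\bbR)$. They did so by multiplying Bargmann transforms with
\begin{equation}\label{eq:abw}
    1\pm\rmi\delta\,\rme^{\pi z/a},
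\end{equation}
where $\delta>0$ is small and $a$ is the distance between parallel lines which cover the lattice. They also proved that the Gaussian is not a counterexample on square lattices of density greater than one. Wellershoff \cite{w2} extended this to a dense class of signals with Bargmann transforms of exponential type and asked for the exact structure of the recoverable set. Uniqueness for all signals is known to hold on certain sets which are not lattices \cite{glr,dglt}.

If the magnitudes are known on entire equidistant parallel lines, then the ambiguities can be classified by reflecting zeros \cite{w1}. That argument is not available for a lattice, because each line carries too few samples to determine the magnitude along it. To our knowledge, no description of the general ambiguous pair on a lattice has been given.

\subsection{Our contributions}

Let $F$ and $G$ be the Bargmann transforms of $f$ and $g$. The exponentials $\rme^{\pi\bar\mu z}$ which are real on $\Lambda$ are indexed by a lattice $\Lambda^\circ$ of density $1/D$. For a finite sum $A=\sum c_\mu\rme^{\pi\bar\mu z}$ of these, write $A^\sharp=\sum\overline{c_\mu}\rme^{\pi\bar\mu z}$. Then $\abs{A^\sharp}=\abs{A}$ on $\Lambda$. We show that \emph{if $D$ exceeds an absolute constant, then every ambiguous pair is generated by the passage from $A$ to $A^\sharp$}.

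Our main tool is an inverse theorem (Theorem~\ref{thm:inverse}). For such $D$ and large $n$, it produces a sum $A$, with frequencies $\abs{\mu}\le n$ and largest coefficient of modulus one, for which
\begin{equation*}
    \abs{FA^\sharp-GA}\le\rme^{-cn^2}\qquad\text{on }\{\abs{z}\le cn\}.
\end{equation*}
It is essential that $c>0$ does not depend on the lattice. The sum $A$ has only about $\pi n^2/D$ coefficients, whereas a general Bargmann transform needs on the order of $n^2$ parameters for this accuracy on this disc.

From this, we deduce that a pair is ambiguous if and only if it is a locally uniform limit, at the rate $\rme^{-cn^2}$, of elementary pairs $(HA,HA^\sharp)$ with rational $H$ (Theorem~\ref{thm:main}). We also obtain a factorisation
\begin{equation*}
    \frac GF=\frac{A^\sharp}{A}\prod_{j}\frac{1-\rmi\delta_jr_j}{1+\rmi\delta_jr_j},\qquad 0\le\delta_j\le\rme^{-c4^j},
\end{equation*}
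in which $r_j$ is a quotient of normalised sums with real coefficients and frequencies $\abs{\mu}\le2^j$. Thus, multipliers of the same shape as \eqref{eq:abw} account for all ambiguities. No assumption beyond $f,g\in L^2(\bbR)$ is made on the signals.

Two further results hold on every lattice. If $F$ and $G$ have sufficiently small quadratic type, then elementary pairs approximate in $L^2(\bbR)$ (Theorem~\ref{thm:L2}). Moreover, the infinite product cannot in general be replaced by a single series $A$ with $c_\mu=O(\rme^{-\gamma\abs{\mu}^2})$, for any $\gamma>\pi/(2D)$ (Theorem~\ref{thm:borel}).

The proof of the inverse theorem rests on the symmetry of the array $(G/F)(\lambda+\lambda')$, $\lambda,\lambda'\in\Lambda$. Its rows come from meromorphic functions. Since its entries are unimodular, its columns also come from anti-meromorphic functions. Interpolating on a small subgrid and spreading the result along rows and columns is an idea from low-degree testing; see Polishchuk and Spielman \cite{ps}. The statement was suggested by Serrano's theorem on extending maps of low degree from a curve to a surface \cite{serrano}. Playing Taylor truncation against a norming inequality with exponential loss is a technique which is also used in \cite{dglt}.

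\subsection*{Notation}

We write $\bbD_r:=\{z\in\bbC\mid\abs{z}\le r\}$ and $M(u,r):=\max_{\bbD_r}\abs{u}$. The letter $C$ denotes absolute constants and $C_\Lambda$ denotes constants depending on $\Lambda$; both may change from line to line. Most statements concern large values of a parameter $n$, $N$ or $r$. The threshold may depend on the lattice and on all other fixed data. Accordingly, factors of lower order are absorbed into bounds such as $C^N$ or $\rme^{CDr^2}$ without comment.

\section{The relation between lattices and exponential sums}

The \emph{Bargmann transform}
\begin{equation*}
    \calB f(z):=2^{1/4}\int_\bbR f(t)\rme^{2\pi tz-\pi t^2-\frac\pi2z^2}\,\rmd t
\end{equation*}
maps $L^2(\bbR)$ unitarily onto the Fock space $\calF^2(\bbC)$ of entire functions which are square-integrable against $\rme^{-\pi\abs{z}^2}$. With $z=x-\rmi\omega$, we have \cite[Section~3.4]{grochenig}
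\begin{equation*}
    \abs{\calG f(x,\omega)}=\abs{\calB f(z)}\rme^{-\frac\pi2\abs{z}^2}\le\norm{f}_2.
\end{equation*}
We identify $\bbR^2$ with $\bbC$ in this way. Then $(f,g)$ is ambiguous exactly when $F=\calB f$ and $G=\calB g$ satisfy $\abs{F}=\abs{G}$ on $\Lambda$.

The \emph{adjoint lattice}
\begin{equation*}
    \Lambda^\circ:=\{\mu\in\bbC\mid\im(\bar\mu\lambda)\in\bbZ\text{ for all }\lambda\in\Lambda\}=D\Lambda
\end{equation*}
has density $1/D$. For $\mu\in\Lambda^\circ$, the function $e_\mu(z):=\rme^{\pi\bar\mu z}$ is real on $\Lambda$. Let $\calE_n$ be the space of sums
\begin{equation*}
    A=\sum_{\mu\in\Lambda^\circ,\,\abs{\mu}\le n}c_\mu e_\mu,\qquad\norm{A}:=\max_\mu\abs{c_\mu},
\end{equation*}
and put $A^\sharp:=\sum\overline{c_\mu}e_\mu$. The operation $\sharp$ is multiplicative and $A^\sharp=\overline A$ on $\Lambda$. We call $A$ \emph{real} if $A=A^\sharp$. We also apply $\sharp$ to infinite series, in which case it acts on the given coefficients. For $A\in\calE_n$ and $n\ge1$,
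\begin{equation}\label{eq:trivial}
    \abs{A(z)}\le C_\Lambda n^2\norm{A}\rme^{\pi n\abs{z}}.
\end{equation}

\begin{definition}[Elementary pairs]
    An \emph{elementary pair of degree at most $n$} is a pair of entire functions $(HA,HA^\sharp)$ whose moduli agree on $\Lambda$, where $A\in\calE_n$ and the rational function $H$ are non-zero.
\end{definition}

The moduli agree automatically, except possibly at the finitely many poles of $H$. Elementary pairs have exponential type and therefore lie in $\calF^2(\bbC)$.

We use two classical facts. First, there is an entire function $\sigma$, the modified Weierstrass sigma function, which has simple zeros exactly on $\Lambda$, satisfies $\sigma'(0)=1$, and makes $\abs{\sigma(z)}\rme^{-\pi D\abs{z}^2/2}$ periodic under $\Lambda$ \cite{gl3}. Hence, with constants depending on $\Lambda$,
\begin{equation}\label{eq:sigma}
    \abs{\sigma(z)}\asymp\operatorname{dist}(z,\Lambda)\,\rme^{\frac\pi2D\abs{z}^2}.
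\end{equation}
Secondly, if $\mu_1,\mu_2$ is a basis of $\Lambda^\circ$, then the elements of $\calE_n$ are Laurent polynomials in $e_{\mu_1}$ and $e_{\mu_2}$ of degree at most $C_\Lambda n$. Gelfond's inequality \cite[Lemma~1.6.11]{bg} therefore gives
\begin{equation}\label{eq:gelfond}
    \norm{AA'}\ge\rme^{-C_\Lambda n}\norm{A}\norm{A'},\qquad A,A'\in\calE_n.
\end{equation}

The next lemma shows that a sum with a large coefficient is large on a small disc.

\begin{lemma}\label{lem:coeff}
    For large $n$, every $A\in\calE_n$ satisfies $\norm{A}\le C_\Lambda M(A,4n/D)$.
\end{lemma}

\begin{proof}
    Put $A(z,w):=\sum c_\mu\rme^{\pi(\bar\mu z+\mu w)}$, so that $A(z,\bar\lambda)=A(z+\lambda)$ for $\lambda\in\Lambda$. The function $t\mapsto A(t,-\bar t)$ is $\Lambda$-periodic with Fourier coefficients $c_\mu$. Hence, $\abs{A(t,-\bar t)}\ge\norm{A}$ for some $t$ in a fixed bounded fundamental domain.

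    The entire function $h(u):=\overline{A(t,\bar u)}$ has exponential type. By \eqref{eq:sigma} and the residue theorem,
    \begin{equation*}
        h(u)=\sum_{\lambda\in\Lambda}h(\lambda)\frac{\sigma(u)}{\sigma'(\lambda)(u-\lambda)}.
    \end{equation*}
    At $u=-t$, this gives
    \begin{equation*}
        \norm{A}\le C_\Lambda\sum_{\lambda\in\Lambda}\abs{A(t+\lambda)}\rme^{-\frac\pi2D\abs{\lambda}^2}.
    \end{equation*}
    By \eqref{eq:trivial}, a term with $\abs{\lambda}\ge3n/D$ is at most $C_\Lambda n^2\rme^{\pi n\abs{t}}\rme^{-\pi D\abs{\lambda}^2/6}\norm{A}$. These terms add up to $o(1)\norm{A}$. In the remaining terms, $\abs{t+\lambda}\le4n/D$.
\end{proof}

By an \emph{$r$-polynomial}, we mean a finite product $p(z)=\prod_j\big((z-z_j)/r\big)$ with $z_j\in\bbD_r$. It satisfies $\abs{p(z)}\ge1$ for $\abs{z}\ge2r$. Thus, if $p$ divides a function $u$ which is holomorphic near $\bbD_s$, then
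\begin{equation}\label{eq:divide_p}
    M(u/p,s)\le M(u,s),\qquad s\ge2r.
\end{equation}

\begin{lemma}\label{lem:factor}
    Let $u$ be holomorphic near $\bbD_{4r}$, with $M(u,4r)\le\rme^T$ and $M(u,r/4)\ge\rme^{-T}$. Let $p$ be the $r$-polynomial formed with all zeros of $u$ in $\bbD_r$. Then $\deg p\le CT$, and $\abs[\big]{\log\abs{u/p}}\le CT$ on $\bbD_{r/2}$.
\end{lemma}

\begin{proof}
    Choose $z_0\in\bbD_{r/4}$ with $\abs{u(z_0)}\ge\rme^{-T}$. Jensen's formula around $z_0$, with radii $5r/4$ and $15r/4$, gives $\deg p\le2T/\log3$. So $\abs{u/p}(z_0)\ge\rme^{-CT}$. By \eqref{eq:divide_p}, the harmonic function $T-\log\abs{u/p}$ is non-negative on $\bbD_r$. Harnack's inequality finishes the proof.
\end{proof}

If $F\not\equiv0$ is entire and $F=O(\rme^{\pi\tau\abs{z}^2/2})$, then the lemma applies to $F$ with $T=C\tau r^2$ for large $r$. Together with \eqref{eq:divide_p}, it yields
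\begin{equation}\label{eq:divide_F}
    M(u,r/2)\le\rme^{C\tau r^2}M(Fu,2r)
\end{equation}
for all entire $u$. Our last preparation turns functions of two variables into exponential series.

\begin{lemma}\label{lem:period}
    Let $\kappa>0$ and let $Q$ be entire on $\bbC^2$ with $\abs{Q(z,w)}\le\rme^{\pi\kappa(\abs{z}^2+\abs{w}^2)/4}$. Put $\Phi(z,w):=Q(z,w)\rme^{\pi\kappa zw}$ and, integrating with respect to area,
    \begin{equation*}
        \widehat\Phi(\xi):=\int_\bbC\Phi(t,-\bar t)\rme^{-2\pi\rmi\im(\bar\xi t)}\,\rmd t.
    \end{equation*}
    Then
    \begin{equation}\label{eq:decay}
        \abs{\widehat\Phi(\xi)}\le\tfrac2\kappa\,\rme^{-2\pi\abs{\xi}^2/(3\kappa)},
    \end{equation}
    and, for all $\nu,z,w\in\bbC$,
    \begin{multline}\label{eq:poisson}
        \sum_{\lambda\in\Lambda}\Phi(z-\lambda,w+\bar\lambda)\rme^{2\pi\rmi\im(\bar\nu\lambda)}\\
        =D\rme^{\pi(\bar\nu z+\nu w)}\sum_{\mu\in\Lambda^\circ}\widehat\Phi(\nu+\mu)\rme^{\pi(\bar\mu z+\mu w)}.
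    \end{multline}
\end{lemma}

\begin{proof}
    Every point of $\bbC^2$ has the form $(y+t,\bar y-\bar t)$, and
    \begin{equation}\label{eq:Phi}
        \abs{\Phi(y+t,\bar y-\bar t)}\le\rme^{\pi\kappa(3\abs{y}^2-\abs{t}^2)/2}.
    \end{equation}
    The number $\widehat\Phi(\xi)$ is the integral of $\Phi(z,w)\rme^{-\pi(\bar\xi z+\xi w)}$ over the totally real plane $y=0$. Shifting this plane to $y=2\xi/(3\kappa)$ by Cauchy's theorem gives \eqref{eq:decay}. Both sides of \eqref{eq:poisson} are entire in $(z,w)$. They agree on the plane $y=0$ by Poisson summation, and hence everywhere.
\end{proof}

\section{Equal samples force a conjugation identity}

In this section, we prove the inverse theorem. Our strategy is to find a polynomial in two variables which relates $F$ to $G$ on a grid $\Lambda\times\overline\Lambda$, and then to periodise it with Lemma~\ref{lem:period}. The degree of the polynomial will not depend on the density of the lattice.

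\begin{theorem}\label{thm:inverse}
    There are absolute constants $c_0\in(0,1)$ and $D_0>0$ with the following property. Let $\Lambda$ have density $D\ge D_0$ and let $n\ge n_0(\Lambda)$. Let $F,G$ be entire functions with $\abs{F(z)},\abs{G(z)}\le\rme^{\pi\abs{z}^2/2}$ and
    \begin{equation*}
        \abs[\big]{\abs{F}-\abs{G}}\le\rme^{-n^2}\quad\text{on }\Lambda\cap\bbD_n.
    \end{equation*}
    Then there is an $A\in\calE_n$ with $\norm{A}=1$ such that
    \begin{equation}\label{eq:inverse}
        \abs{FA^\sharp-GA}\le\rme^{-c_0n^2}\quad\text{on }\bbD_{c_0n}.
    \end{equation}
\end{theorem}

\begin{proof}
    We use two absolute constants $L\ge4$ and $\kappa\ge16L$, which will be chosen at the end. The constants $C$ do not depend on them. Assume that $D\ge3\kappa/L$ and put
    \begin{equation*}
        N:=\Big\lfloor\frac{n^2}{L\kappa}\Big\rfloor,\qquad r:=\sqrt{N/\kappa},\qquad\rho:=\sqrt L\,r.
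    \end{equation*}

    \emph{Step 1: A norming set.} We claim that there is a set $\Gamma\subset\Lambda\cap\bbD_\rho$ of $7N$ points such that
    \begin{equation}\label{eq:norming}
        M(P,\rho)\le C^N\max_\Gamma\abs{P}
    \end{equation}
    for all polynomials $P$ of degree less than $7N$.

    Take a sublattice $\Lambda'\subset\Lambda$ with density between $3\kappa/L$ and $6\kappa/L$. It has at least $(3\pi-o(1))N$ points in $\bbD_\rho$. Let $\Gamma$ consist of any $7N$ of them. A disc of large radius $s$ contains at most $12\pi\kappa s^2/L$ points of $\Lambda'$. Hence, for all but boundedly many $k$, the $k$-th nearest neighbour of a point $\gamma\in\Gamma$ is at distance at least $\rho\sqrt{k/(12\pi N)}$. Since $\Lambda'$ is separated, Stirling's formula gives
    \begin{equation*}
        \prod_{\gamma'\in\Gamma\setminus\{\gamma\}}\abs{\gamma-\gamma'}\ge C^{-N}\rho^{7N-1}.
    \end{equation*}
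    Now \eqref{eq:norming} follows from Lagrange's interpolation formula.

    \emph{Step 2: Rows and columns.} Let $F_0,G_0$ be the Taylor polynomials of $F,G$ of degree $2N$. Cauchy's estimates on the circle of radius $\sqrt N$ give
    \begin{equation*}
        \abs{F-F_0},\abs{G-G_0}\le\epsilon:=(20L/\kappa)^N\quad\text{on }\bbD_{2\rho}.
    \end{equation*}
    Since $\rme^{-n^2}\le\epsilon$ and $2\rho\le n$, the moduli of $F_0$ and $G_0$ differ by at most $3\epsilon$ on $\Lambda\cap\bbD_{2\rho}$.

    For a polynomial $Q(z,w)$ of degree less than $5N$ in each variable, put $Q^\dagger(z,w):=\overline{Q(\bar w,\bar z)}$ and
    \begin{equation*}
        E(z,\lambda):=Q^\dagger(z,\bar\lambda)F_0(z+\lambda)-Q(z,\bar\lambda)G_0(z+\lambda).
    \end{equation*}
    This is a polynomial in $z$ of degree less than $7N$. Enumerate $\Gamma=\{\gamma_i\}$ and require that $E(\gamma_i,\gamma_j)=0$ for $i\le j$. These are $49N^2+7N$ real linear equations in $50N^2$ real unknowns, so there is a solution $Q\ne0$. We normalise it by
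    \begin{equation}\label{eq:normQ}
        \sup_{\bbC^2}\,\abs{Q(z,w)}\rme^{-\pi\kappa(\abs{z}^2+\abs{w}^2)/4}=1.
    \end{equation}
    Then $\abs{Q},\abs{Q^\dagger}\le\rme^{\pi LN/2}$ on $\bbD_\rho\times\bbD_\rho$. Put $\epsilon':=\epsilon\,\rme^{\pi LN/2}$.

    For complex numbers $a,b,u,v$, we have
    \begin{equation*}
        \abs[\big]{\abs{au-bv}-\abs{a\bar v-b\bar u}}\le(\abs{a}+\abs{b})\abs[\big]{\abs{u}-\abs{v}},
    \end{equation*}
    as one sees by multiplying $a\bar v-b\bar u$ with $\rme^{\rmi(\arg u+\arg v)}$. Let $\lambda,\lambda'\in\Lambda\cap\bbD_\rho$ and take $a=Q^\dagger(\lambda,\bar\lambda')$, $b=Q(\lambda,\bar\lambda')$, $u=F_0(\lambda+\lambda')$ and $v=G_0(\lambda+\lambda')$. Then $E(\lambda,\lambda')=au-bv$ and $\overline{E(\lambda',\lambda)}=b\bar u-a\bar v$. Therefore,
    \begin{equation}\label{eq:symmetry}
        \abs[\big]{\abs{E(\lambda,\lambda')}-\abs{E(\lambda',\lambda)}}\le6\epsilon'.
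    \end{equation}

    In particular, $\abs{E}\le6\epsilon'$ on $\Gamma\times\Gamma$. By \eqref{eq:norming}, we have $\abs{E}\le C^N\epsilon'$ on $\bbD_\rho\times\Gamma$. By \eqref{eq:symmetry}, a bound of the same form holds on $\Gamma\times(\Lambda\cap\bbD_\rho)$. A second use of \eqref{eq:norming} extends it to $\bbD_\rho\times(\Lambda\cap\bbD_\rho)$. Returning to $F$ and $G$, we have shown that
    \begin{equation}\label{eq:rows}
        \abs{Q^\dagger(z,\bar\lambda)F(z+\lambda)-Q(z,\bar\lambda)G(z+\lambda)}\le C^N\epsilon'
    \end{equation}
    for $z\in\bbD_\rho$ and $\lambda\in\Lambda\cap\bbD_\rho$.

    \emph{Step 3: A large Fourier coefficient.} Let $\Phi=Q\rme^{\pi\kappa zw}$ and $m:=\max_t\abs{\Phi(t,-\bar t)}$. The polynomial $\widetilde Q(u,v):=Q(u+\rmi v,-u+\rmi v)$ has degree less than $10N$. On the real square $[-r,r]^2$, it is bounded by $m\rme^{2\pi N}$. Bernstein's growth inequality for polynomials, applied in each variable, gives
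    \begin{equation*}
        \abs{\widetilde Q(u,v)}\le m\rme^{2\pi N}\Big(1+\frac{2\abs{u}}r\Big)^{10N}\Big(1+\frac{2\abs{v}}r\Big)^{10N}
    \end{equation*}
    on $\bbC^2$. In these variables, the weight in \eqref{eq:normQ} is $\exp(-\pi N(\abs{u}^2+\abs{v}^2)/(2r^2))$. Since $(1+2s)^{10}\rme^{-\pi s^2/2}$ is bounded for $s\ge0$, we obtain $m\ge C^{-N}$.

    By Fourier inversion, $m\le\int\abs{\widehat\Phi}$. By \eqref{eq:decay}, the region $\abs{\xi}^2>C_1\kappa N$ contributes at most $3\rme^{-2\pi C_1N/3}$ to this integral. This is less than $m/2$ for a suitable absolute constant $C_1$. Hence, there is a $\nu\in\bbC$ with
    \begin{equation}\label{eq:nu}
        \abs{\nu}^2\le C_1\kappa N,\qquad\abs{\widehat\Phi(\nu)}\ge C^{-N}.
    \end{equation}

    \emph{Step 4: Periodisation.} Put $A_\infty:=\sum_{\mu\in\Lambda^\circ}\widehat\Phi(\nu+\mu)e_\mu$. The function $\Phi^\dagger=Q^\dagger\rme^{\pi\kappa zw}$ satisfies $\Phi^\dagger(t,-\bar t)=\overline{\Phi(-t,\bar t)}$, so its transform is the complex conjugate of $\widehat\Phi$. Applying \eqref{eq:poisson} with $w=0$ to $\Phi$ and to $\Phi^\dagger$ shows that
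    \begin{multline*}
        D\abs{\rme^{\pi\bar\nu z}}\,\abs{FA_\infty^\sharp-GA_\infty}(z)\\
        \le\sum_{\lambda\in\Lambda}\abs{\Phi^\dagger(z-\lambda,\bar\lambda)F(z)-\Phi(z-\lambda,\bar\lambda)G(z)}.
    \end{multline*}
    Let $\abs{z}\le r$. Then $\abs{F(z)}$, $\abs{G(z)}$ and $\abs{\rme^{-\pi\bar\nu z}}$ are at most $C^N$. If $\abs{\lambda}\le\rho/2$, then $z-\lambda\in\bbD_\rho$ and $\abs{\rme^{\pi\kappa(z-\lambda)\bar\lambda}}\le\rme^{\pi N/4}$. By \eqref{eq:rows}, these terms contribute at most $C^N\epsilon'$. For the other terms, \eqref{eq:Phi} gives
    \begin{equation*}
        \abs{\Phi(z-\lambda,\bar\lambda)}\le\rme^{\pi\kappa(\abs{z}^2/2-\abs{\lambda}^2/4)},
    \end{equation*}
    and likewise for $\Phi^\dagger$. So they contribute at most $C^N\rme^{-\pi LN/32}$.

    Let $A$ be the part of $A_\infty$ with $\abs{\mu}\le n$. By \eqref{eq:nu}, we have $\norm{A}\ge C^{-N}$. Assume that $L\ge4C_1$. Then $\abs{\nu+\mu}\ge\abs{\mu}/2$ for $\abs{\mu}>n$, and \eqref{eq:decay} bounds each omitted term on $\bbD_r$ by
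    \begin{equation*}
        \rme^{-\pi\abs{\mu}^2/(6\kappa)+\pi\abs{\mu}r}\le C^N\rme^{-\pi\abs{\mu}^2/(12\kappa)}.
    \end{equation*}
    These terms add up to at most $C^N\rme^{-\pi LN/24}$. Altogether, on $\bbD_r$,
    \begin{equation*}
        \frac{\abs{FA^\sharp-GA}}{\norm{A}}\le\big(C\rme^{-\pi L/32}\big)^N+\Big(\frac{CL\rme^{\pi L/2}}{\kappa}\Big)^N.
    \end{equation*}
    Choose first $L$ and then $\kappa$ so large that both brackets are at most $\rme^{-2}$. The right-hand side is then at most $\rme^{-N}$. This proves the theorem with $c_0=1/(2L\kappa)$ and $D_0=3\kappa/L$.
\end{proof}

The substitution $z\mapsto z/\sqrt\tau$ gives a version for other rates of growth. Suppose that $F,G=O(\rme^{\pi\tau\abs{z}^2/2})$ have equal moduli on $\Lambda$ and that $D\ge D_0\tau$. Then, for large $n$, there is an $A\in\calE_n$ with $\norm{A}=1$ and
\begin{equation}\label{eq:scaled}
    M(FA^\sharp-GA,\,c_0n/\tau)=O(\rme^{-c_0n^2/\tau}).
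\end{equation}

On a dense lattice, an estimate like \eqref{eq:inverse} nearly determines $A^\sharp/A$ as a rational function of the two exponentials $e_{\mu_1}$ and $e_{\mu_2}$.

\begin{lemma}\label{lem:rigid}
    There is an absolute constant $C_*$ with the following property. Let $0<\gamma\le1$ and $D\ge C_*/\gamma$. Let $F\not\equiv0$ and $G$ be entire and $O(\rme^{\pi\abs{z}^2/2})$, and let $n$ be large. If $A,A'\in\calE_n$ have norm one and both satisfy \eqref{eq:inverse} with $\gamma$ in place of $c_0$, then
    \begin{equation*}
        \norm{A^\sharp A'-AA'^\sharp}\le\rme^{-\gamma n^2/2}.
    \end{equation*}
\end{lemma}

\begin{proof}
    The sum $u:=A^\sharp A'-AA'^\sharp\in\calE_{2n}$ satisfies
    \begin{equation*}
        Fu=(FA^\sharp-GA)A'-(FA'^\sharp-GA')A.
    \end{equation*}
    By \eqref{eq:trivial}, we have $M(Fu,32n/D)\le\rme^{-\gamma n^2+Cn^2/D}$. By \eqref{eq:divide_F}, a bound of the same form holds for $M(u,8n/D)$. By Lemma~\ref{lem:coeff}, it also holds for $\norm{u}$.
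\end{proof}

\begin{example}[The exponent $n^2$ is optimal]
    Let $D\ge1$ and choose non-zero $\nu_j\in\Lambda^\circ$ with $\abs{\nu_{j+1}}\ge100\abs{\nu_j}$. Put $\epsilon_j:=2^{-j}\rme^{-\pi\abs{\nu_j}^2/2}$ and $V:=\sum_{j\ge1}\epsilon_je_{\nu_j}\in\calF^2(\bbC)$. Then $F=1+\rmi V$ and $G=1-\rmi V$ have equal moduli on $\Lambda$.

    Let $n=\abs{\nu_j}/3$ and let $A=R+\rmi S\in\calE_n$ have norm one, with $R,S$ real. Then $FA^\sharp-GA=2\rmi(VR-S)$. Let $V_j$ be the $j$-th partial sum of $V$. The sums $e_{\nu_j}R$ and $V_{j-1}R-S$ have no frequency in common, so
    \begin{equation*}
        \norm{V_jR-S}\ge\max\{\epsilon_j\norm{R},\norm{S}-\norm{R}\}\ge\epsilon_j/4.
    \end{equation*}
    On $\bbD_{16n/D}$, the function $(V-V_j)R$ is $O(\rme^{-100n^2})$. Lemma~\ref{lem:coeff}, applied to $V_jR-S\in\calE_{4n}$, now gives $M(FA^\sharp-GA,16n/D)\ge\rme^{-15n^2}$ for large $j$.
\end{example}

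\section{Every ambiguity is a limit of elementary pairs}

Theorem~\ref{thm:inverse} says that $(A,A^\sharp)$ is nearly proportional to $(F,G)$. The factor of proportionality may have zeros, and near these the estimate carries no information. We will perturb $A$ so that they become exact common zeros of $A$ and $A^\sharp$, which can then be divided out. This requires an interpolation lemma.

\begin{lemma}\label{lem:interp}
    There is an absolute constant $C_2\ge2$ such that the following holds for every lattice and all large $r$. Let $p$ be an $r$-polynomial of degree at most $Dr^2$ and put
    \begin{equation*}
        \Pi(z):=p(z)\prod_{\lambda\in\Lambda,\,\abs{\lambda}<3r}\frac{z-\lambda}r.
    \end{equation*}
    Let $a,b$ be holomorphic near $\bbD_{4r}$ and bounded by one on $\bbD_{4r}$, with $b(\lambda)=\overline{a(\lambda)}$ for $\lambda\in\Lambda$, $\abs{\lambda}<3r$. Then there is a $q\in\calE_{C_2Dr}$ with $\norm{q}\le\rme^{CDr^2}$ such that $\Pi$ divides $q-a$ and $q^\sharp-b$.
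\end{lemma}

\begin{proof}
    We first expand functions into series. Let $u$ be entire with $\abs{u(z)}\le m\rme^{3D\abs{z}^2}$. Apply Lemma~\ref{lem:period}, with $\kappa=4D$ and $\nu=0$, to a constant multiple of $Q(z,w):=u(z)\overline{\sigma(\bar w)}/w$. This gives a series $\calT u=\sum c_\mu e_\mu$, where $c_\mu=D\widehat\Phi(\mu)$, with
    \begin{equation}\label{eq:T}
        \abs{c_\mu}\le C_\Lambda m\,\rme^{-\pi\abs{\mu}^2/(6D)}.
    \end{equation}
    Setting $w=0$ in \eqref{eq:poisson} shows that $\calT u$ converges to $u$. Setting $z=0$ shows that $(\calT u)^\sharp$ converges to zero if $u$ vanishes on $\Lambda$. Note that a polynomial $P$ of degree at most $CDr^2$ satisfies
    \begin{equation}\label{eq:polygrowth}
        \abs{P(z)}\le\rme^{CDr^2}M(P,r)\,\rme^{D\abs{z}^2}.
    \end{equation}

    The remainder of a function $u$ modulo $\Pi$ is
    \begin{equation*}
        \rem u(z)=\frac1{2\pi\rmi}\int_{\abs{\xi}=4r}\frac{u(\xi)}{\Pi(\xi)}\,\frac{\Pi(\xi)-\Pi(z)}{\xi-z}\,\rmd\xi.
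    \end{equation*}
    Since $\deg\Pi\le CDr^2$ and $1\le\abs{\Pi}\le7^{\deg\Pi}$ on the circle,
    \begin{equation}\label{eq:rem}
        M(\rem u,4r)\le\rme^{CDr^2}M(u,4r).
    \end{equation}
    The same estimate holds for remainders modulo $p$, with $2r$ in place of $4r$.

    Let $\calV$ be the real vector space of pairs $(a,b)$ of polynomials of degree less than $\deg\Pi$ with $b(\lambda)=\overline{a(\lambda)}$ for $\lambda\in\Lambda$, $\abs{\lambda}<3r$. We equip it with the maximum norm on $\bbD_{4r}$. The real linear map $Jq:=(\rem q,\rem q^\sharp)$ takes exponential series into $\calV$. By \eqref{eq:rem}, it suffices to solve $Jq=(a,b)$ for $(a,b)\in\calV$ of norm one.

    By \eqref{eq:T} and \eqref{eq:polygrowth}, the function $\beta:=b-(\calT a)^\sharp$ is bounded by $\rme^{CDr^2}$ on $\bbD_{4r}$. It vanishes at the lattice points with $\abs{\lambda}<3r$. By \eqref{eq:sigma} and the maximum principle, $\beta/\sigma$ is bounded by $\rme^{CDr^2}$ on $\bbD_{2r}$. Let $P$ be its remainder modulo $p$. Then $\Pi$ divides $\sigma P-\beta$. Hence, the series
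    \begin{equation*}
        q_\infty:=\calT a+(\calT(\sigma P))^\sharp
    \end{equation*}
    satisfies $Jq_\infty=(a,b)$. Its coefficients are at most $\rme^{CDr^2-\pi\abs{\mu}^2/(6D)}$.

    Let $q$ be the part of $q_\infty$ with $\abs{\mu}\le C_2Dr$. By \eqref{eq:rem}, the norm of $(a,b)-Jq$ is at most
    \begin{equation*}
        \rme^{CDr^2}\sum_{\abs{\mu}>C_2Dr}\rme^{-\pi\abs{\mu}^2/(6D)+4\pi r\abs{\mu}}\le\frac12
    \end{equation*}
    if $C_2$ is large enough. We repeat the construction with the error $(a,b)-Jq\in\calV$ and sum the resulting geometric series.
\end{proof}

\begin{proposition}\label{prop:exact}
    There is an absolute constant $K$ with the following property. Let $\eta,\tau>0$ satisfy $K\eta\le D$ and $K\tau D\le\eta^2$. Let $F,G=O(\rme^{\pi\tau\abs{z}^2/2})$ be non-zero entire functions with equal moduli on $\Lambda$. For large $r$, put $\epsilon:=\rme^{-c_0\eta^2r^2/(2\tau)}$. Then there are a sum $A=A_1-q$, with
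    \begin{equation*}
        A_1\in\calE_{2\eta r},\quad\norm{A_1}=1,\quad q\in\calE_{C_2Dr},\quad\norm{q}\le\epsilon,
    \end{equation*}
    an $r$-polynomial $p$, and a function $W_1$ holomorphic near $\bbD_{r}$, such that:
    \begin{enumerate}
        \item[(a)] $(A/p,A^\sharp/p)$ is an elementary pair;
        \item[(b)] on $\bbD_{r/2}$, we have $\abs[\big]{\log\abs{W_1}}\le C\eta r^2$ and
        \begin{equation*}
            \abs[\Big]{\frac A{pW_1}-F}+\abs[\Big]{\frac{A^\sharp}{pW_1}-G}\le\epsilon;
        \end{equation*}
        \item[(c)] $\abs{FA^\sharp-GA}\le\epsilon\,\rme^{CDr(r+\abs{z})}$ for $\abs{z}\le c_0\eta r/\tau$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    The constants $C$ will not depend on $K$, which we take large. The hypotheses give $\eta/\tau\ge K^2$, $D/\tau\ge K^3$ and $\epsilon\le\rme^{-c_0KDr^2/2}$. In particular, every bound of the form $\rme^{CDr^2}\epsilon^2$ below is at most $\epsilon$.

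    By \eqref{eq:scaled}, there is an $A_0\in\calE_{\eta r}$ of norm one for which $h:=FA_0^\sharp-GA_0$ is $O(\epsilon^2)$ on $\bbD_{c_0\eta r/\tau}$. This disc contains $\bbD_{4r}$.

    \emph{Step 1: Making the error divisible by $F^2$.} Let $p_F$ be the $8r$-polynomial formed with the zeros of $F$ in $\bbD_{8r}$. By Lemma~\ref{lem:factor}, it has degree at most $C\tau r^2$, and $\abs{F/p_F}\ge\rme^{-C\tau r^2}$ on $\bbD_{4r}$. The real sums in $\calE_{\eta r}$ form a space of real dimension at least $\eta^2r^2/D\ge K\tau r^2$. So one of them, $S\ne0$, is divisible by $p_F^2$.

    Put $A_1:=SA_0$ and scale $S$ so that $\norm{A_1}=1$. Then $\norm{S}\le\rme^{C_\Lambda\eta r}$ by \eqref{eq:gelfond}. From \eqref{eq:trivial} and \eqref{eq:divide_p}, we get $M(S/F^2,4r)\le\rme^{C\eta r^2}$. Hence, $A_1/F$ and $k:=Sh/F^2$ are holomorphic near $\bbD_{4r}$. On this disc, they satisfy $\abs{A_1/F}\le\rme^{C\eta r^2}$, $\abs{k}\le\rme^{C\eta r^2}\epsilon^2$ and
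    \begin{equation}\label{eq:k}
        A_1^\sharp-G\,\frac{A_1}F=Fk.
    \end{equation}

    \emph{Step 2: An exact local solution.} For $\lambda\in\Lambda$ with $\abs{\lambda}<3r$, consider the real linear equation
    \begin{equation}\label{eq:v}
        \overline{F(\lambda)v_\lambda}-G(\lambda)v_\lambda=F(\lambda)k(\lambda).
    \end{equation}
    If $F(\lambda)=0$, take $v_\lambda=0$. Otherwise, \eqref{eq:k} shows that $A_1(\lambda)/F(\lambda)$ is a solution. Since $\abs{F(\lambda)}=\abs{G(\lambda)}$, the map on the left of \eqref{eq:v} has singular values $2\abs{F(\lambda)}$ and $0$. So there is a solution with $\abs{v_\lambda}=\abs{k(\lambda)}/2$. Put
    \begin{equation*}
        v(z):=\sum_{\abs{\lambda}<3r}\frac{v_\lambda\,\sigma(z)}{\sigma'(\lambda)(z-\lambda)},
    \end{equation*}
    as well as $a:=Fv$, $b:=Fk+Gv$ and $W:=A_1/F-v$. By \eqref{eq:sigma}, the functions $v,a,b$ are bounded by $\rme^{CDr^2}\epsilon^2$ on $\bbD_{4r}$. By \eqref{eq:v}, we have $b(\lambda)=\overline{a(\lambda)}$ for $\abs{\lambda}<3r$. By \eqref{eq:k},
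    \begin{equation}\label{eq:local}
        A_1=FW+a,\qquad A_1^\sharp=GW+b.
    \end{equation}

    Since $8\eta/D\le1/4$, Lemma~\ref{lem:coeff} gives $M(A_1,r/4)\ge1/C_\Lambda$. Therefore, $M(W,r/4)\ge\rme^{-C\eta r^2}$, while $M(W,4r)\le\rme^{C\eta r^2}$. Lemma~\ref{lem:factor} gives $W=pW_1$, where $p$ is an $r$-polynomial with $\deg p\le C\eta r^2\le Dr^2$ and $W_1$ satisfies the first estimate in (b).

    \emph{Step 3: The correction.} By Lemma~\ref{lem:interp}, there is a $q\in\calE_{C_2Dr}$ with $\norm{q}\le\rme^{CDr^2}\epsilon^2$ such that $\Pi$ divides $a-q$ and $b-q^\sharp$. With $A:=A_1-q$, equation \eqref{eq:local} becomes
    \begin{equation*}
        \frac Ap=FW_1+\frac{a-q}p,\qquad\frac{A^\sharp}p=GW_1+\frac{b-q^\sharp}p.
    \end{equation*}
    Thus, $A/p$ and $A^\sharp/p$ are entire. The last term in each identity vanishes at the lattice points with $\abs{\lambda}<3r$, so the moduli of $A/p$ and $A^\sharp/p$ agree there. At all other lattice points, they agree because $p\ne0$. This proves (a).

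    By \eqref{eq:trivial} and \eqref{eq:divide_p}, the same two terms are bounded by $\rme^{CDr^2}\epsilon^2$ on $\bbD_{4r}$. This proves (b). Finally, (c) follows from $FA^\sharp-GA=Sh-Fq^\sharp+Gq$ and \eqref{eq:trivial}, because $\tau\abs{z}^2\le Dr\abs{z}$ in the stated range.
\end{proof}

We can now describe all ambiguous pairs on a dense lattice.

\begin{theorem}\label{thm:main}
    There are absolute constants $c,D_1>0$ with the following property. Let $\Lambda$ have density $D\ge D_1$, let $f,g\in L^2(\bbR)$ be non-zero, and put $F=\calB f$ and $G=\calB g$. Then the following are equivalent.
    \begin{enumerate}
        \item[(i)] $\abs{\calG f}=\abs{\calG g}$ on $\Lambda$.
        \item[(ii)] For every large $n$, there is an elementary pair $(F_n,G_n)$ of degree at most $n$ with
        \begin{equation*}
            \abs{F_n-F}+\abs{G_n-G}\le\rme^{-cn^2}\quad\text{on }\bbD_{cn/D}.
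        \end{equation*}
    \end{enumerate}
    If these conditions hold, then
    \begin{equation}\label{eq:product}
        \frac GF=\frac{A^\sharp}A\prod_{j\ge j_0}\frac{R_j-\rmi\delta_jS_j}{R_j+\rmi\delta_jS_j}
    \end{equation}
    locally uniformly on $\{F\ne0\}$. Here, $A$ is a finite exponential sum, $R_j,S_j\in\calE_{2^j}$ are real and of norm one, and $0\le\delta_j\le\rme^{-c4^j}$.
\end{theorem}

\begin{proof}
    Condition (ii) implies (i) by passing to the limit at each lattice point.

    Assume (i) and let $D\ge K^3$. Apply Proposition~\ref{prop:exact} with $\tau=1$, $\eta=D/K$ and $r=n/(C_2D)$. Then $A\in\calE_n$ and $\epsilon=\rme^{-c_1n^2}$, where $c_1:=c_0/(2K^2C_2^2)$. Approximate $1/W_1$ on $\bbD_{r/2}$ by a polynomial $P$ and put $(F_n,G_n):=(PA/p,PA^\sharp/p)$. This pair is elementary by (a). By (b), it is within $2\epsilon$ of $(F,G)$ on $\bbD_{r/2}$ if $P$ is close enough to $1/W_1$. This proves (ii).

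    Put $A_n:=A/\norm{A}$ and note that $\norm{A}\ge1/2$. The bound in (c) is at most
    \begin{equation*}
        \exp\big(-c_1n^2+Cn^2/D+Cn\abs{z}\big),
    \end{equation*}
    and it holds for $\abs{z}\le c_0n/(KC_2)$. Hence, there is an absolute constant $c_2\in(0,1)$ such that $A_n$ satisfies \eqref{eq:inverse} with $c_2$ in place of $c_0$, provided that $D_1$ is large enough.

    Now put $B_j:=A_{2^{j-1}}A_{2^{j-2}}^\sharp\in\calE_{2^j}$ for large $j$. The product
    \begin{equation*}
        \frac{A_{2^{j_0-2}}^\sharp}{A_{2^{j_0-2}}}\prod_{j=j_0}^J\frac{B_j^\sharp}{B_j}=\frac{G_{2^{J-1}}}{F_{2^{J-1}}}
    \end{equation*}
    telescopes, and it converges to $G/F$ locally uniformly on $\{F\ne0\}$. Lemma~\ref{lem:rigid} applies with $n=2^{j-1}$ and $\gamma=c_2/4$ if $D_1\ge4C_*/c_2$. It gives
    \begin{equation*}
        \norm{B_j^\sharp-B_j}\le\rme^{-c_24^j/32}.
    \end{equation*}
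    On the other hand, $\norm{B_j}\ge\rme^{-C_\Lambda2^j}$ by \eqref{eq:gelfond}. So, for large $j$, the sum $B_j$ is a positive multiple of $R_j+\rmi\delta_jS_j$, with $R_j,S_j$ as stated and $\delta_j\le\rme^{-c_24^j/33}$. The theorem follows for a sufficiently small absolute constant $c$.
\end{proof}

Under a restriction on growth, the approximation holds in norm and no assumption on the density is needed.

\begin{theorem}\label{thm:L2}
    For every $D>0$, there is a $\tau>0$ with the following property. Let $\Lambda$ have density $D$ and let $f,g\in L^2(\bbR)$ be non-zero with $\calB f,\calB g=O(\rme^{\pi\tau\abs{z}^2/2})$. Then $(f,g)$ is ambiguous on $\Lambda$ if and only if it is a limit in $L^2(\bbR)\times L^2(\bbR)$ of pairs whose Bargmann transforms are elementary.
\end{theorem}

\begin{proof}
    Convergence in $L^2(\bbR)$ implies pointwise convergence of the Gabor transforms, which proves one direction. For the other, apply Proposition~\ref{prop:exact} to $F=\calB f$ and $G=\calB g$. We will choose $\eta\le D/K$ small and then $\tau\le\eta^2/(KD)$ small.

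    Let $P$ be the Taylor polynomial of $1/W_1$ of degree $\lceil C_3\eta r^2\rceil$. By (b) and Cauchy's estimates, $\abs{PW_1-1}\le\rme^{-\eta r^2}$ on $\bbD_{r/4}$ for a suitable absolute constant $C_3$. The pair $(F_r,G_r):=(PA/p,PA^\sharp/p)$ is elementary, and
    \begin{equation}\label{eq:inside}
        \abs{F_r-F}\le\rme^{-\eta r^2}\abs{F}+2\epsilon\quad\text{on }\bbD_{r/4}.
    \end{equation}
    Now let $\abs{z}\ge r/4$. Then
    \begin{equation*}
        \abs{P(z)}\le M(P,r/4)\,(4\abs{z}/r)^{\deg P}\le\rme^{C\eta\abs{z}^2}.
    \end{equation*}
    By \eqref{eq:divide_p} with $s=8\abs{z}$ and by \eqref{eq:trivial},
    \begin{equation*}
        \abs{A(z)/p(z)}\le O(r^2)\big(\rme^{16\pi\eta r\abs{z}}+\epsilon\,\rme^{8\pi C_2Dr\abs{z}}\big).
    \end{equation*}
    We have $8\pi C_2Dr\abs{z}\le\eta\abs{z}^2+CD^2r^2/\eta$. If $\tau$ is small in terms of $\eta$ and $D$, then $\epsilon\,\rme^{CD^2r^2/\eta}\le1$. Thus, $\abs{F_r(z)}\le\rme^{C\eta\abs{z}^2}\le\rme^{\abs{z}^2}$ for small $\eta$. Since $2<\pi$, this and \eqref{eq:inside} imply that $F_r\to F$ in $\calF^2(\bbC)$ as $r\to\infty$. The same argument applies to $G_r$.
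\end{proof}

\begin{remark}[What is not proved]
    The convergence in Theorem~\ref{thm:main} is locally uniform. We do not know whether it can be improved to convergence in $L^2(\bbR)$ for all ambiguous pairs; that is, whether the growth restriction in Theorem~\ref{thm:L2} can be removed. The constants $D_0$ and $D_1$ produced by our proofs are very large, and we have not tried to optimise them.
\end{remark}

\section{The limit cannot be omitted}

It is tempting to expect that the product \eqref{eq:product} can be collected into one quotient $A^\sharp/A$, where $A$ is an infinite series. The natural coefficients would be $O(\rme^{-\pi\abs{\mu}^2/2})$. These correspond to sums of time-frequency shifted Gaussians with bounded coefficients, which is the kind of series conjugated in \cite{gl1,gl2}. We show that this expectation is false whenever $D>1$, even if a much slower decay is allowed on dense lattices. The construction is modelled on Borel's series of simple fractions with accumulating poles \cite{borel}.

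\begin{theorem}\label{thm:borel}
    On every lattice $\Lambda$, there is an ambiguous pair whose Bargmann transforms $F,G$ have order at most one and the following property. If $A=\sum_{\mu\in\Lambda^\circ}c_\mu e_\mu$ satisfies $FA^\sharp=GA$ and $c_\mu=O(\rme^{-\gamma\abs{\mu}^2})$ for some $\gamma>\pi/(2D)$, then $A$ vanishes identically.
\end{theorem}

\begin{proof}
    Let $\mu_1,\mu_2$ be a basis of $\Lambda^\circ$ and put $\zeta:=\bar\mu_1z$, $\theta:=\bar\mu_2/\bar\mu_1$ and $\beta:=\abs{\im\theta}=D/\abs{\mu_1}^2$. Consider $x:=e_{\mu_1}=\rme^{\pi\zeta}$ and $y:=e_{\mu_2}=\rme^{\pi\theta\zeta}$. Choose distinct numbers $s_1,s_2,\ldots\in(0,1)$ such that none of the values
    \begin{equation*}
        y_{j,k}:=\rme^{\pi\theta(s_j+2\rmi k)},\qquad k\in\bbZ,
    \end{equation*}
    is real. This excludes only countably many choices. With $t_j:=\rme^{\pi s_j}$, the function $x-t_j$ has simple zeros at the points $z_{j,k}$ given by $\zeta=s_j+2\rmi k$, and $y(z_{j,k})=y_{j,k}$. None of these points lies in $\Lambda$, because $y$ is real on $\Lambda$. Define
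    \begin{align*}
        U&:=\prod_{j\ge1}\prod_{k>2^j}\Big(1+\frac{(\zeta-s_j)^2}{4k^2}\Big),\\
        q_j(y)&:=\prod_{\abs{k}\le2^j}(y-y_{j,k})(y-\overline{y_{j,k}}).
    \end{align*}
    Each $k$ occurs at most $\log_2k$ times in $U$. So $U$ is entire, with $\log\abs{U}\le O(\abs{z}\log\abs{z})$ at infinity. Its zeros are simple and are the points $z_{j,k}$ with $\abs{k}>2^j$. The functions $V_j:=Uq_j(y)/(x-t_j)$ are entire and obey growth bounds of the same kind. Choose $\epsilon_j>0$ with
    \begin{equation*}
        \abs{\epsilon_jV_j(z)}\le2^{-j}\rme^{\abs{z}\log^2(\rme+\abs{z})},\qquad z\in\bbC,
    \end{equation*}
    and put $V:=\sum_j\epsilon_jV_j$. The quotient
    \begin{equation*}
        \frac VU=\sum_{j\ge1}\epsilon_j\frac{q_j(y)}{x-t_j}
    \end{equation*}
    is real on $\Lambda$. Hence, $F:=U+\rmi V$ and $G:=U-\rmi V$ are non-zero, have order at most one, and have equal moduli on $\Lambda$. For $\abs{k}>2^j$, we have $V(z_{j,k})=\epsilon_jV_j(z_{j,k})\ne0$, since the moduli $\abs{y_{j,k}}$, $k\in\bbZ$, are distinct.

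    Let $A=R+\rmi S$ be as in the theorem, where $R$ and $S$ have real coefficients. The identity $FA^\sharp=GA$ reads $VR=US$. So $R(z_{j,k})=0$ for $\abs{k}>2^j$. Write $R=\widetilde R(x,y)$, where the Laurent series $\widetilde R$ converges on $(\bbC\setminus\{0\})^2$. For fixed $j$, the function $\psi:=\widetilde R(t_j,\cdot)$ has real coefficients. It therefore vanishes at both $y_{j,k}$ and $\overline{y_{j,k}}$ for $\abs{k}>2^j$.

    The numbers $\log\abs{y_{j,k}}$ form an arithmetic progression with step $2\pi\beta$. If $\psi\not\equiv0$, then Jensen's formula for annuli gives
    \begin{equation}\label{eq:jensen}
        \max_{\abs{y}=\rme^X}\log\abs{\psi(y)}\ge\frac{X^2}{2\pi\beta}-O(X),\qquad X\to\infty.
    \end{equation}
    On the other hand, $\abs{m\mu_1+l\mu_2}^2\ge D\beta l^2$ for $m,l\in\bbZ$. Fix $\gamma'$ with $\pi/(2D)<\gamma'<\gamma$. Then the $l$-th Laurent coefficient of $\psi$ is $O(\rme^{-\gamma'D\beta l^2})$. So the left-hand side of \eqref{eq:jensen} is at most $X^2/(4\gamma'D\beta)+O(1)$. This contradicts \eqref{eq:jensen} because $4\gamma'D>2\pi$.

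    Thus, $\widetilde R(t_j,\cdot)\equiv0$ for all $j$. The points $t_j$ accumulate in $[1,\rme^\pi]$, so $\widetilde R\equiv0$. Finally, $US=VR$ shows that $S$ vanishes identically as well.
\end{proof}

The pair just constructed is covered by Theorem~\ref{thm:L2}. It is therefore a limit of elementary pairs in $L^2(\bbR)\times L^2(\bbR)$, although no single series with the stated decay produces it.

\end{document}
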